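# A short proof of calmness for linear-quadratic control problems with $L^1$-control cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex linear-quadratic control problems with box constraints, an $L^1$-control cost with weight $\beta$, and an $L^2$-regularization with weight $\alpha$. Schneider and Alt showed that if the switching function for the parameters $(0,\beta^*)$ has finitely many zeros, all simple and interior, then the optimal controls deviate from the reference control by $O(\alpha+|\beta-\beta^*|)$ in $L^1$. We prove this by one comparison of costs and Markov's inequality. The proof needs neither a quadratic growth estimate nor optimality conditions for the perturbed problem. Under the same assumptions, the argument also gives their local Lipschitz estimate and their first-order estimate for Euler discretization.

**Keywords:** Optimal Control, Bang-Bang Control, $L^1$-Minimization, Calmness, Regularization, Discretization.

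## 1 Introduction

Adding a term $\frac\alpha2\|u\|_{L^2}^2$ to the cost of a bang-bang problem removes the jumps of the optimal control, and a term $\beta\|u\|_{L^1}$ favors arcs on which the control vanishes. One would like to know how far the solution moves when these weights change. For linear-quadratic problems whose switching function at $(0,\beta^*)$ has simple interior zeros, Schneider/Alt [1, Theorem 1] bound the $L^1$-distance by a multiple of $\alpha+|\beta-\beta^*|$. They build on Alt/Seydenschwanz [2] and Alt/Schneider [3]. Their main tool is a quadratic growth estimate, which they quote from Felgenhauer [4].

Short proofs of such growth estimates split the domain at a level of the switching function. This idea goes back to Wachsmuth/Wachsmuth [5]; see also Casas et al. [6, Proposition 2.7] and, for general moduli, Bonifacius et al. [7, Proposition 3.7]. Pörner/Wachsmuth [8] use growth estimates for semilinear elliptic problems, including sparse ones. Preininger et al. [9] study linear-quadratic problems through metric subregularity.

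The shortest complete argument known to us is that of von Daniels [10, Lemmas 8, 9 and Theorem 11]. It is written for tracking problems, but carries over to the present setting. Starting from a bound for the measure of the set where the switching function is small, it takes three steps:

1. It derives a growth estimate by splitting at a level that depends on the unknown error.
2. It adds the variational inequality of the perturbed problem and determines the sign of the term containing the two adjoint states.
3. It solves the resulting nonlinear inequality for the error.

In the present paper we keep the measure bound and replace these steps by one observation. If the perturbation of the cost has Lipschitz constant $\varepsilon$ in $L^1$, then the modulus of the switching function, averaged with the control error as weight, is at most $\varepsilon$. By Markov's inequality, at least half of the error lies where this modulus is below $2\varepsilon$, and that set has measure $O(\varepsilon)$. Euler discretization is a perturbation of the same kind, so we obtain all three theorems of [1] without a discrete minimum principle.

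The rates are known, and the ingredients have precedents. Markov's inequality is a form of the splitting in [5,6]. A level proportional to $\alpha$ occurs in [10, Theorem 15], there for the regularized adjoint state and under an assumption on the regularized problems. Two costs with Lipschitz continuous difference are compared in Bonnans/Shapiro [11, Proposition 4.32], there under a growth condition. Our contribution is to combine the comparison and the splitting directly, so that no growth estimate is needed. None of the cited results is used in the proofs.

## 2 Problem formulation

For a control $u\in L^\infty(0,t_f;\mathbb R^m)$ let the state $x$ solve
$$\dot x(t)=A(t)x(t)+B(t)u(t)\quad\text{a.e. on }[0,t_f],\qquad x(0)=a\in\mathbb R^n, \tag{1}$$
and put
$$J(u)=\tfrac12x(t_f)^{\mathsf T}Qx(t_f)+q^{\mathsf T}x(t_f)+\int_0^{t_f}\Big(\tfrac12x^{\mathsf T}Wx+w^{\mathsf T}x+r^{\mathsf T}u\Big)\,dt .$$
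The functions $A,B,W,w,r$ are Lipschitz continuous, and the matrices $Q$ and $W(t)$ are symmetric and positive semidefinite. For $\alpha,\beta\ge0$ the problem is
$$\min_{u\in\mathcal U}\ f_{\alpha,\beta}(u):=J(u)+\beta\|u\|_{L^1}+\tfrac\alpha2\|u\|_{L^2}^2, \tag{PQ$_{\alpha,\beta}$}$$
where $\mathcal U$ consists of the controls with $b_\ell\le u(t)\le b_u$ a.e., and $b_\ell<b_u$ componentwise. The norms are $\|u\|_{L^p}^p=\sum_i\int_0^{t_f}|u_i|^p\,dt$.

We assume $b_\ell\le0\le b_u$. This is implicit in [1], whose transformed problem is infeasible otherwise. We set
$$b:=\max_i\max\{b_{u,i},-b_{\ell,i}\}>0 .$$
Minimizers exist, because $f_{\alpha,\beta}$ is convex and continuous on the bounded, closed, convex set $\mathcal U\subset L^2$. The symbol $u^{\alpha,\beta}$ stands for any one of them.

## 3 Optimality conditions

We need the adjoint state only for $\alpha=0$. Let $\bar u=u^{0,\beta}$ have the state $\bar x$, and let $\lambda^\beta\in C^1$ solve
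$$-\dot\lambda^\beta=A^{\mathsf T}\lambda^\beta+W\bar x+w,\qquad \lambda^\beta(t_f)=Q\bar x(t_f)+q. \tag{2}$$
For another control $u$ with state $x$, the difference $z=x-\bar x$ satisfies $z(0)=0$ and
$$\tfrac{d}{dt}\big(z^{\mathsf T}\lambda^\beta\big)=(B^{\mathsf T}\lambda^\beta)^{\mathsf T}(u-\bar u)-(W\bar x+w)^{\mathsf T}z .$$
Integrating this identity and expanding $J$ gives
$$J(u)-J(\bar u)=\int_0^{t_f}(B^{\mathsf T}\lambda^\beta+r)^{\mathsf T}(u-\bar u)\,dt+R(u-\bar u), \tag{3}$$
where $R(u-\bar u)=\frac12z(t_f)^{\mathsf T}Qz(t_f)+\frac12\int_0^{t_f}z^{\mathsf T}Wz\,dt$ is a nonnegative quadratic form.

## 4 Problem transformation

The assumptions and results of [1] refer to the positive and negative parts of the control (compare Vossen/Maurer [12]). Let $\mathcal V$ be the set of all $v\in L^\infty(0,t_f;\mathbb R^{2m})$ with
$$0\le v_{2i-1}(t)\le b_{u,i},\qquad 0\le v_{2i}(t)\le-b_{\ell,i}\qquad\text{a.e.},\quad i=1,\dots,m,$$
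and define the matrix $M$ by $(Mv)_i=v_{2i-1}-v_{2i}$. The transformed problem, in the smooth form reached in [1, Sect. 4], is
$$\min_{v\in\mathcal V}\ F_{\alpha,\beta}(v):=J(Mv)+\sum_{i=1}^{2m}\int_0^{t_f}\Big(\beta v_i+\tfrac\alpha2v_i^2\Big)\,dt. \tag{TQ$_{\alpha,\beta}$}$$
Every $v\in\mathcal V$ satisfies $Mv\in\mathcal U$ and $f_{\alpha,\beta}(Mv)\le F_{\alpha,\beta}(v)$. Every $u\in\mathcal U$ has the *lift*
$$v_{2i-1}=\max\{0,u_i\},\qquad v_{2i}=\max\{0,-u_i\},$$
for which $Mv=u$ and $F_{\alpha,\beta}(v)=f_{\alpha,\beta}(u)$. Hence both lifting and $M$ take minimizers to minimizers. We write $v^{\alpha,\beta}$ for an arbitrary minimizer of $(\mathrm{TQ}_{\alpha,\beta})$.

The *switching function* of $v^{0,\beta}$ is
$$\sigma^\beta:=M^{\mathsf T}(B^{\mathsf T}\lambda^\beta+r)+\beta e,\qquad e=(1,\dots,1)^{\mathsf T}\in\mathbb R^{2m},$$
where $\lambda^\beta$ belongs to $\bar u=Mv^{0,\beta}$. By (3),
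$$F_{0,\beta}(v)-F_{0,\beta}(v^{0,\beta})=\int_0^{t_f}(\sigma^\beta)^{\mathsf T}(v-v^{0,\beta})\,dt+R\big(M(v-v^{0,\beta})\big).$$
The integral is a directional derivative at a minimizer, so it is nonnegative for all $v\in\mathcal V$. Given $v\in\mathcal V$ and $i$, apply this to the admissible control obtained from $v^{0,\beta}$ by substituting $v_i$ for $v_i^{0,\beta}$ on the set where $\sigma_i^\beta(v_i-v_i^{0,\beta})<0$. It follows that this set is null, which is the minimum principle. Since $R\ge0$, we arrive at
$$F_{0,\beta}(v)-F_{0,\beta}(v^{0,\beta})\ \ge\ \sum_{i=1}^{2m}\int_0^{t_f}|\sigma_i^\beta|\,|v_i-v_i^{0,\beta}|\,dt\qquad\forall v\in\mathcal V. \tag{4}$$

## 5 Uniqueness of solutions

Fix $\beta^*\ge0$. The assumptions of [1] are the following.

**(B1)** For some minimizer $v^{0,\beta^*}$, the components of $\sigma^{\beta^*}$ have finitely many zeros, none of them at $0$ or $t_f$.

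**(B2)** $B$ and $r$ have Lipschitz continuous derivatives, and $\dot\sigma_i^{\beta^*}(s)\neq0$ whenever $\sigma_i^{\beta^*}(s)=0$.

*Remark 1.* We use only that $B$ and $r$ are $C^1$ and that no component of $\sigma^{\beta^*}$ vanishes together with its derivative. In particular, simple zeros at $0$ and $t_f$ could be allowed.

For $\eta>0$ put
$$\mu_\beta(\eta):=\sum_{i=1}^{2m}\operatorname{meas}\{t\in[0,t_f]\mid|\sigma_i^\beta(t)|<\eta\}.$$
The following bound is well known (compare Deckelnick/Hinze [13, Lemma 3.2]).

**Lemma 1.** *If (B1) and (B2) hold, there is a constant $K$ with $\mu_{\beta^*}(\eta)\le K\eta$ for all $\eta>0$.*

*Proof.* The function $\sigma=\sigma^{\beta^*}$ is $C^1$, and $|\sigma_i|+|\dot\sigma_i|>0$ everywhere. By compactness there are $\kappa>0$ and finitely many intervals, say $k$, with union $[0,t_f]$, such that for each of these intervals $I$ and each $i$
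$$|\sigma_i|\ge\kappa\ \text{ on } I\qquad\text{or}\qquad|\dot\sigma_i|\ge\kappa\ \text{ on } I. \tag{5}$$
Let $\eta\le\kappa$. The set $I\cap\{|\sigma_i|<\eta\}$ is empty in the first case. In the second it has diameter at most $2\eta/\kappa$, by the mean value theorem. For $\eta>\kappa$ the whole of $[0,t_f]$ has measure at most $t_f\eta/\kappa$. So we may take $K=2m(2k+t_f)/\kappa$. ∎

The next lemma is the Markov inequality announced in the introduction. It does not require (B1) or (B2).

**Lemma 2.** *Let $\beta\ge0$ and $\varepsilon>0$. If $v\in\mathcal V$ satisfies*
$$F_{0,\beta}(v)-F_{0,\beta}(v^{0,\beta})\le\varepsilon\,\|v-v^{0,\beta}\|_{L^1}, \tag{6}$$
*then $\|v-v^{0,\beta}\|_{L^1}\le2b\,\mu_\beta(2\varepsilon)$.*

*Proof.* Let $d_i=|v_i-v_i^{0,\beta}|$. Where $|\sigma_i^\beta|\ge2\varepsilon$ we have $d_i\le|\sigma_i^\beta|d_i/(2\varepsilon)$, and elsewhere we use $d_i\le b$. By (4) and (6),
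$$\|d\|_{L^1}\le\frac1{2\varepsilon}\sum_{i=1}^{2m}\int_0^{t_f}|\sigma_i^\beta|\,d_i\,dt+b\,\mu_\beta(2\varepsilon)\le\tfrac12\|d\|_{L^1}+b\,\mu_\beta(2\varepsilon).\qquad∎$$

Any minimizer of $(\mathrm{TQ}_{0,\beta^*})$ satisfies (6) with $\beta=\beta^*$ for every $\varepsilon>0$. Under (B1) and (B2), its distance from $v^{0,\beta^*}$ is therefore at most $4bK\varepsilon$ for every $\varepsilon>0$. Thus $v^{0,\beta^*}$ is unique. Consequently $u^{0,\beta^*}$ is unique as well, and $v^{0,\beta^*}$ is its lift.

## 6 Calmness of solutions

We can now prove the main theorem of [1].

**Theorem 1.** *Assume (B1) and (B2) for some $\beta^*\ge0$, and let $K$ be as in Lemma 1. For all $\alpha,\beta\ge0$, every minimizer of $(\mathrm{TQ}_{\alpha,\beta})$ satisfies*
$$\|v^{\alpha,\beta}-v^{0,\beta^*}\|_{L^1}\le4bK\,\big(b\alpha+|\beta-\beta^*|\big).$$

*Proof.* Write $v=v^{\alpha,\beta}$, $v^*=v^{0,\beta^*}$ and $\varepsilon=b\alpha+|\beta-\beta^*|$. The case $\varepsilon=0$ is the uniqueness just shown, so let $\varepsilon>0$. The function $s\mapsto(\beta^*-\beta)s-\frac\alpha2s^2$ has Lipschitz constant at most $\varepsilon$ on $[0,b]$. Hence the same is true of $D=F_{0,\beta^*}-F_{\alpha,\beta}$ on $\mathcal V$ with the $L^1$-norm. Since $F_{\alpha,\beta}(v)\le F_{\alpha,\beta}(v^*)$,
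$$F_{0,\beta^*}(v)-F_{0,\beta^*}(v^*)\le D(v)-D(v^*)\le\varepsilon\|v-v^*\|_{L^1}. \tag{7}$$
Lemmas 2 and 1 give $\|v-v^*\|_{L^1}\le2b\,\mu_{\beta^*}(2\varepsilon)\le4bK\varepsilon$. ∎

*Remark 2.* This is [1, Theorem 1] with $c_1=4bK\max\{1,b\}$. Since $M$ does not increase the $L^1$-norm, the same bound holds for $\|u^{\alpha,\beta}-u^{0,\beta^*}\|_{L^1}$. By Gronwall's lemma it holds, with another constant, for the states in $W^1_1$.

Near $\beta^*$, the reference parameter may vary too. The following statement contains [1, Theorem 2], where $\beta_1$ is also required to be close to $\beta^*$.

**Theorem 2.** *Assume (B1) and (B2) for some $\beta^*\ge0$. There is $\rho>0$ such that for all $\alpha,\beta_1,\beta_2\ge0$ with $|\beta_2-\beta^*|<\rho$*
$$\|v^{\alpha,\beta_1}-v^{0,\beta_2}\|_{L^1}\le8bK\,\big(b\alpha+|\beta_1-\beta_2|\big),$$
*where $K$ is the constant constructed in the proof of Lemma 1.*

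*Proof.* By Theorem 1 and Gronwall's lemma, the states for $(0,\beta_2)$ and $(0,\beta^*)$ differ uniformly by $O(|\beta_2-\beta^*|)$. By (2), $\lambda^{\beta_2}-\lambda^{\beta^*}$ and its derivative are uniformly of the same order. Since $B$ is $C^1$, this also holds for
$$\sigma^{\beta_2}-\sigma^{\beta^*}=M^{\mathsf T}B^{\mathsf T}(\lambda^{\beta_2}-\lambda^{\beta^*})+(\beta_2-\beta^*)e$$
and its derivative. For small $\rho$, therefore, $\sigma^{\beta_2}$ satisfies (5) on the same intervals with $\kappa/2$ in place of $\kappa$. This gives $\mu_{\beta_2}(\eta)\le2K\eta$ for all $\eta>0$. The proofs of uniqueness and of Theorem 1 used (B1) and (B2) only through such a bound, so they apply with $\beta_2$ and $2K$ in place of $\beta^*$ and $K$. ∎

## 7 Discretization

Let $N\ge1$, $h=t_f/N$, $t_j=jh$ and $I_j=[t_j,t_{j+1})$. For any control $u$, let $u_j\in\mathbb R^m$ now denote its mean value on $I_j$. Define
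$$x_0=a,\qquad x_{j+1}=x_j+h\big(A(t_j)x_j+B(t_j)u_j\big), \tag{8}$$
$$J_N(u)=\tfrac12x_N^{\mathsf T}Qx_N+q^{\mathsf T}x_N+h\sum_{j=0}^{N-1}\Big(\tfrac12x_j^{\mathsf T}W(t_j)x_j+w(t_j)^{\mathsf T}x_j+r(t_j)^{\mathsf T}u_j\Big).$$
The Euler discretization $(\mathrm{PQ}^N_{\alpha,\beta})$ of [1] minimizes
$$f_{\alpha,\beta,N}(u):=J_N(u)+\beta\|u\|_{L^1}+\tfrac\alpha2\|u\|_{L^2}^2$$
over those $u\in\mathcal U$ that are constant on each $I_j$. Because $J_N$ is defined on all of $\mathcal U$, we can treat it as a perturbation of $J$.

**Lemma 3.** *There is $c_J>0$, independent of $N$, such that*
$$|(J-J_N)(u)-(J-J_N)(u')|\le c_Jh\,\|u-u'\|_{L^1}\qquad\forall u,u'\in\mathcal U .$$

*Proof.* Constants $C$ depend only on the data. First let $x$ and $(x_j)$ solve (1) and (8) for an arbitrary initial value $a_0$ and an arbitrary control $g$, and put $S=|a_0|+\|g\|_{L^1}$. Gronwall's lemma gives $\sup|x|+\|\dot x\|_{L^1}\le CS$. The errors $\delta_j=x(t_j)-x_j$ satisfy $\delta_0=0$ and $\delta_{j+1}=\delta_j+hA(t_j)\delta_j+\tau_j$, where
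$$\tau_j=\int_{I_j}\Big(A(t)x(t)-A(t_j)x(t_j)+\big(B(t)-B(t_j)\big)g(t)\Big)dt .$$
As $A$ and $B$ are Lipschitz continuous, $|\tau_j|\le Ch\int_{I_j}(|x|+|\dot x|+|g|)\,dt$. Hence $\max_j|\delta_j|\le C\sum_j|\tau_j|\le ChS$. For the step function with $x_h=x_j$ on $I_j$ and $x_h(t_f)=x_N$ we obtain
$$\sup|x|+\sup|x_h|\le CS,\qquad|x(t_f)-x_h(t_f)|+\|x-x_h\|_{L^1}\le ChS. \tag{9}$$

Let $y,y_h$ be these functions for $(a_0,g)=(a,\frac12(u+u'))$, where $S\le C$. Let $z,z_h$ be those for $(a_0,g)=(0,u-u')$, where $S=\|u-u'\|_{L^1}$. Factoring the differences of squares yields
$$J(u)-J(u')=(Qy(t_f)+q)^{\mathsf T}z(t_f)+\int_0^{t_f}\Big((Wy+w)^{\mathsf T}z+r^{\mathsf T}(u-u')\Big)dt .$$
The same formula gives $J_N(u)-J_N(u')$ if $y,z$ are replaced by $y_h,z_h$ and if, on each $I_j$, the functions $W,w,r$ are replaced by their values at $t_j$. Make these five replacements one at a time. By (9) and the Lipschitz continuity of $W,w,r$, each changes the value by at most $Ch\|u-u'\|_{L^1}$. ∎

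**Theorem 3.** *Assume (B1) and (B2) for some $\beta^*\ge0$. For all $N\ge1$ and $\alpha,\beta\ge0$, every minimizer $u_h^{\alpha,\beta}$ of $(\mathrm{PQ}^N_{\alpha,\beta})$ satisfies*
$$\|u_h^{\alpha,\beta}-u^{0,\beta^*}\|_{L^1}\le4bK\,\big(c_Jh+b\alpha+|\beta-\beta^*|\big).$$

*Proof.* Let $G$ be the functional $F_{\alpha,\beta}$ with $J_N$ in place of $J$. Let $v$ and $v^*$ be the lifts of $u_h^{\alpha,\beta}$ and $u^{0,\beta^*}$. Replacing a control by its mean values on the intervals $I_j$ preserves admissibility and the value of $J_N$, and it increases neither the $L^1$- nor the $L^2$-norm. Therefore
$$G(v)=f_{\alpha,\beta,N}(u_h^{\alpha,\beta})\le f_{\alpha,\beta,N}(u^{0,\beta^*})=G(v^*).$$
By Lemma 3 and the proof of Theorem 1, $D=F_{0,\beta^*}-G$ has Lipschitz constant at most $\varepsilon=c_Jh+b\alpha+|\beta-\beta^*|$ on $\mathcal V$. So (7) holds, and Lemmas 2 and 1 give $\|v-v^*\|_{L^1}\le4bK\varepsilon$. Applying $M$ finishes the proof. ∎

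*Remark 3.* The choice $\alpha=c_\alpha h$, $\beta=\beta^*+c_\beta h$ gives [1, Theorem 3]. For related first-order estimates without $L^1$-control cost, see Alt et al. [14] and Seydenschwanz [15].

*Example 1 (Sharpness of the orders).* Take $m=1$, $t_f=2$, $b_u=-b_\ell=1$ and $r(t)=-t$, and let $A,B,Q,q,W,w$ vanish. For $\beta^*=1$ the switching function is $(1-t,1+t)^{\mathsf T}$, so (B1) and (B2) hold. The control $u^{0,\beta}$ is the characteristic function of $\{t>\beta\}$, and for $\alpha>0$
$$u^{\alpha,\beta}(t)=\min\big\{1,\max\{0,(t-\beta)/\alpha\}\big\}.$$
If $\beta\ge1$ and $\alpha+\beta\le2$, then $\|u^{\alpha,\beta}-u^{0,1}\|_{L^1}=\frac\alpha2+(\beta-1)$. For odd $N$ the switching time $1$ is the midpoint of a grid interval, so every step function on the grid has distance at least $h/2$ from $u^{0,1}$. Hence none of the three orders in Theorem 3 can be improved.

## References

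1. Schneider, C., Alt, W.: Regularization of linear-quadratic control problems with $L^1$-control cost. In: System Modeling and Optimization (CSMO 2013). IFIP AICT 443, Springer (2014) 296–305
2. Alt, W., Seydenschwanz, M.: Regularization and discretization of linear-quadratic control problems. Control and Cybernetics 40(4) (2011) 903–920
3. Alt, W., Schneider, C.: Linear-quadratic control problems with $L^1$-control cost. Optimal Control Applications and Methods 36(4) (2015) 512–534
4. Felgenhauer, U.: On stability of bang-bang type controls. SIAM Journal on Control and Optimization 41(6) (2003) 1843–1867
5. Wachsmuth, D., Wachsmuth, G.: Regularization error estimates and discrepancy principle for optimal control problems with inequality constraints. Control and Cybernetics 40(4) (2011) 1125–1158
6. Casas, E., Wachsmuth, D., Wachsmuth, G.: Sufficient second-order conditions for bang-bang control problems. SIAM Journal on Control and Optimization 55(5) (2017) 3066–3090
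7. Bonifacius, L., Pieper, K., Vexler, B.: Error estimates for space-time discretization of parabolic time-optimal control problems with bang-bang controls. arXiv:1809.04886 (2018)
8. Pörner, F., Wachsmuth, D.: Tikhonov regularization of optimal control problems governed by semi-linear partial differential equations. arXiv:1705.01427 (2017)
9. Preininger, J., Scarinci, T., Veliov, V.M.: Metric regularity properties in bang-bang type linear-quadratic optimal control problems. Set-Valued and Variational Analysis, doi:10.1007/s11228-018-0488-1
10. von Daniels, N.: Tikhonov regularization of control-constrained optimal control problems. arXiv:1704.05797 (2017)
11. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer (2000)
12. Vossen, G., Maurer, H.: On $L^1$-minimization in optimal control and applications to robotics. Optimal Control Applications and Methods 27(6) (2006) 301–321
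13. Deckelnick, K., Hinze, M.: A note on the approximation of elliptic control problems with bang-bang controls. Computational Optimization and Applications 51(2) (2012) 931–939
14. Alt, W., Baier, R., Gerdts, M., Lempio, F.: Error bounds for Euler approximation of linear-quadratic control problems with bang-bang solutions. Numerical Algebra, Control and Optimization 2(3) (2012) 547–570
15. Seydenschwanz, M.: Convergence results for the discrete regularization of linear-quadratic control problems with bang-bang solutions. Computational Optimization and Applications 61(3) (2015) 731–760
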